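# A short consistency proof for cluster methods based on redescending M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller and Garlipp (2005) showed that the local maxima of a redescending M-estimation criterion, restricted to a sufficiently large compact level set, are consistent for the local maxima of its limit. They assume smoothness, nondegeneracy at the critical points, and a scale parameter that tends to zero slowly enough. We give a short, self-contained proof of this theorem in its full generality. Morrey's inequality reduces the stochastic part to the variance of a mean of bounded variables, so that no grid, kernel variance calculation or empirical process theory is needed. Two integrability conditions on the score function turn out to be unnecessary, and the condition on the scale parameter is weakened.

Keywords: M-estimation, consistency, local maxima, multivariate cluster, regression cluster, Morrey's inequality.

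AMS Subject classification: 62H30, 62G35, 62G07, 62G20

## 1 Introduction

When a sample consists of several groups, the objective function of a redescending M-estimator typically has several local maxima. Morgenthaler (1990) suggested reading these maxima as regression clusters. Müller and Garlipp (2005) placed this idea in a general model which contains multivariate location and regression, and they let the scale parameter tend to zero. Their main result (Theorem 1 below) says that, under regularity conditions, every true center point is asymptotically found and no false one appears in a given level set.

Their proof first shows that the objective function and its first two derivatives converge uniformly. It computes the bias by partial integration and the variance from square integrals of the derivatives of the score function. It then applies Chebyshev's inequality on a grid which is refined with the sample size, and controls the error between the grid points. Finally, it bounds gradients and eigenvalues inside and outside neighborhoods of the critical points. The authors mention that Fourier transforms would give a weaker condition on the scale parameter, at the price of a longer proof.

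We know of no other proof for the general model. For the special case of kernel density estimation, consistency of the global mode goes back to Parzen (1962). Chen et al. (2016) treat all local modes and obtain rates, using the covering number condition of Giné and Guillou (2002) and Talagrand's inequality. Stability results for the critical points of Morse functions can be found in Chazal et al. (2018) and Arias-Castro and Qiao (2022).

We keep the plan of Müller and Garlipp, uniform convergence followed by a deterministic argument, but obtain the convergence differently. In $q$ dimensions, the supremum of a function is bounded by the $L^{q+1}$ norms of the function and its gradient. These norms are integrals, so the expectation can be taken pointwise. It then suffices that a mean of $N$ independent variables bounded by $A$ has variance at most $A^2/N$. The crude value of $A$ given by the chain rule is already good enough, and the same chain rule estimate also bounds the bias. For the deterministic argument, we pass to the limit in the second order necessary conditions for a maximum.

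The tools are classical. Sobolev inequalities are a standard way to bound random fields in quasi-likelihood analysis (see Yoshida 2011, or Yoshida and Yoshida 2022, Lemma 6.3). The substitution used for the bias is the usual one for kernel estimators (see Parzen 1962). The existence of a maximum in a small ball is shown essentially as by Müller and Garlipp. Our contribution is the observation that the exponent $q+1$, second moments and a single smoothness bound suffice for the whole theorem.

Section 2 describes the model. Section 3 states the theorem and three lemmata. The appendix contains the proofs, including one of the form of Morrey's inequality that we use.

## 2 Clustering by local maxima in the general model

There are $L$ clusters with probabilities $\gamma_1,\dots,\gamma_L>0$, which sum to one. For each $N$, let $(l_{nN},X_{nN},E_{nN})$, $n=1,\dots,N$, be independent triples. The label $l_{nN}$ equals $l$ with probability $\gamma_l$, and in that case the regressor $X_{nN}$ has distribution $G_l$. The error $E_{nN}\in\mathbb R^k$ is independent of the label and the regressor and has density $f$.

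Cluster $l$ is described by a function $c^l:\mathbb R^q\times\mathcal X\to\mathbb R^k$. For a score function $\rho:\mathbb R^k\to[0,\infty)$ and a scale parameter $s_N>0$, the objective function and its asymptotic counterpart are

$$
H_N(\theta):=\frac1N\sum_{n=1}^N\frac1{s_N^k}\,\rho\left(\frac{E_{nN}-c^{l_{nN}}(\theta,X_{nN})}{s_N}\right),
\qquad
h(\theta):=\sum_{l=1}^L\gamma_l\int f\big(c^l(\theta,x)\big)\,G_l(dx).
$$

This is the model of Section 5 of Müller and Garlipp. For example, $c^l(\mu,x)=\mu-\mu_l$ makes $H_N$ a kernel density estimator, and $c^l(\beta,x)=(1,x^\top)(\beta-\beta_l)$ gives clusterwise linear regression.

Let $\mathcal M$ be the set of local maximum points of $h$. Its elements are the true center points. For $\eta\in\mathbb N$, put

$$
\Theta_\eta:=\{\theta\in\mathbb R^q;\ h(\theta)\ge 1/\eta\}.
$$

For any function $H$ on $\mathbb R^q$, let $\mathcal M^\eta(H)$ be the set of those local maximum points of $H$ which lie in $\Theta_\eta$. The estimated set is $\mathcal M_N^\eta:=\mathcal M^\eta(H_N)$.

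## 3 Consistency of the center points

We write $\mathcal U_\delta(S)$ for the open $\delta$-neighborhood of a set $S$. One prime denotes the gradient, two primes the Hessian, and $\lambda_{\max}$ the largest eigenvalue. The conditions of Müller and Garlipp, in their numbering, are the following.

[1] $s_N\to0$ and $Ns_N^{q(k+3)+k+4}\to\infty$.

[2] Each $G_l$ is supported in $\mathcal X$.

[3] $f$ and $\rho$ have Lipschitz continuous second partial derivatives.

[4] The second partial derivatives of each $c^l$ with respect to $\theta$ are Lipschitz continuous in $\theta$, uniformly in $x\in\mathcal X$.

[5] (a) $\int\rho(v)\,dv=1$, and (b) $\int\|v\|\rho(v)\,dv<\infty$.

[6] The first and second partial derivatives of $\rho$ are square integrable.

[7] The first and second partial derivatives of each $c^l$ with respect to $\theta$ are bounded on $\Theta\times\mathcal X$ for every compact $\Theta\subset\mathbb R^q$.

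[8] Each $\Theta_\eta$ is compact.

[9] $\mathcal M$ is finite, and $h''$ is negative definite on $\mathcal M$.

[10] For each $\eta$, the function $|\lambda_{\max}(h'')|$ is bounded away from zero on $\{\theta\in\Theta_\eta;\ h'(\theta)=0\}$.

Since $(q+1)(k+3)=q(k+3)+k+3$, Condition [1] implies

[1′] $s_N\to0$ and $Ns_N^{(q+1)(k+3)}\to\infty$.

**Theorem 1** *Assume [1]–[10]. Then there is $\eta_0\in\mathbb N$ such that, for all $\eta\ge\eta_0$, $\delta>0$ and $\epsilon>0$,*

$$
P\big(\mathcal M_N^\eta\subset\mathcal U_\delta(\mathcal M)\ \text{ and }\ \mathcal M\subset\mathcal U_\delta(\mathcal M_N^\eta)\big)\ge1-\epsilon
$$

*for all sufficiently large $N$. This remains true if [5](b) and [6] are omitted and [1] is replaced by [1′].*

The proof uses three lemmata. In all of them, $B\subset\mathbb R^q$ is a closed ball of positive radius. The first lemma is the chain rule estimate.

**Lemma 1** *Assume [3], [4], [5](a) and [7], and let $g=f$ or $g=\rho$. There is a constant $C$ such that, for all $l$, all $x\in\mathcal X$ and all $|t|\ge1$, the partial derivatives with respect to $\theta$ of orders $0$, $1$ and $2$ of*

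$$
g\big(u+t\,c^l(\theta,x)\big)
$$

*are bounded by $C|t|^3$ and are $C|t|^3$-Lipschitz as functions of $(\theta,u)\in B\times\mathbb R^k$.*

The second lemma contains the stochastic argument. It does not involve the model.

**Lemma 2** *Let $\xi_1,\dots,\xi_N$ be independent random functions on $B$ whose paths are $A$-Lipschitz and take values in $[-A,A]$, where $A>0$ is a constant. Then $Z:=\frac1N\sum_{n=1}^N(\xi_n-\mathbb E\xi_n)$ satisfies*

$$
\mathbb E\sup_B|Z|^{q+1}\le C\,\frac{A^{q+1}}N,
$$

*where $C$ depends only on $q$ and $B$.*

The third lemma combines the other two. Let $\|H\|_B:=\max_{|\alpha|\le2}\sup_B|\partial^\alpha H|$, where $\partial^\alpha$ runs through the partial derivatives of orders $0$, $1$ and $2$.

**Lemma 3** *Assume [2]–[4], [5](a) and [7]. Then $h$ is twice continuously differentiable, and there is a constant $C$ such that, whenever $s_N\le1$,*

$$
\mathbb E\|H_N-h\|_B\le\frac{C}{N^{1/(q+1)}\,s_N^{k+3}}+C\int\min(1,s_N\|v\|)\,\rho(v)\,dv .
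$$

*Under [1′], the right-hand side tends to zero.*

## 4 Appendix: Proofs

The constant $C$ may change from line to line. It never depends on $N$, $s_N$, $A$, $t$, $u$, $x$ or $\theta$.

**Proof of Lemma 1.** We first show that $g$, $g'$ and $g''$ are bounded. Let

$$
T_y(v):=g(y)+g'(y)^\top v+\tfrac12v^\top g''(y)v .
$$

By [3], $|g(y+v)-T_y(v)|\le C$ for all $y$ and all $\|v\|\le1$. Since $g$ is a probability density, $\int_{\|v\|\le1}|T_y(v)|\,dv$ is therefore bounded in $y$. All norms on the polynomials of degree at most two are equivalent, so the coefficients of $T_y$ are bounded in $y$. Hence $g$, $g'$ and $g''$ are bounded, and together with [3] this makes all three Lipschitz.

Put $w:=u+t\,c^l(\theta,x)$. By [7], $w$ is $C|t|$-Lipschitz in $(\theta,u)$. By the chain rule, each derivative in question is a finite sum of products of

- one entry of $g(w)$, $g'(w)$ or $g''(w)$, which is bounded by $C$ and is $C|t|$-Lipschitz, and
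- at most two first or second partial derivatives of components of $t\,c^l(\cdot,x)$, each of which is bounded by $C|t|$ and is $C|t|$-Lipschitz, by [4] and [7].

Such a product is bounded by $C|t|^2\le C|t|^3$ and is $C|t|^3$-Lipschitz. □

**Proof of Lemma 2.** Put $p:=q+1\ge2$. Morrey's inequality (see Evans 2010, Section 5.6.2) gives, for every Lipschitz function $z$ on $B$,

$$
\sup_B|z|^p\le C\int_B\Big(|z|^p+\sum_{i=1}^q|\partial_iz|^p\Big)\,d\theta. \tag{1}
$$

We recall its proof. Fix $\theta\in B$, and let $d$ be the diameter of $B$. A Lipschitz function is differentiable almost everywhere. By Fubini's theorem, we may therefore integrate $z'$ along the segment from $\theta$ to $y$ for almost every $y\in B$. This gives

$$
|z(\theta)|\le|z(y)|+d\int_0^1\|z'(\theta+t(y-\theta))\|\,dt .
$$

Take the $L^p(B)$ norm in $y$. The map $y\mapsto\theta+t(y-\theta)$ sends $B$ into $B$ and has Jacobian $t^q$, so Minkowski's inequality yields

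$$
\operatorname{vol}(B)^{1/p}\,|z(\theta)|\le\|z\|_{L^p(B)}+d\,\|z'\|_{L^p(B)}\int_0^1t^{-q/p}\,dt .
$$

The last integral is finite because $p>q$. This proves (1).

Now let $W$ be either a value $Z(\theta)$ or a difference quotient $(Z(\tilde\theta)-Z(\theta))/\|\tilde\theta-\theta\|$. In both cases, $W$ is the centered mean of $N$ independent variables with values in $[-A,A]$. Thus $|W|\le2A$ and $\mathbb EW^2\le A^2/N$, so that

$$
\mathbb E|W|^p\le(2A)^{p-2}\,\mathbb EW^2\le\frac{(2A)^p}N. \tag{2}
$$

By Fatou's lemma, the same bound holds for $\mathbb E|\partial_iZ(\theta)|^p$ at every interior point $\theta$. Here we read $|\partial_iZ|$ as the lower limit, as $m\to\infty$, of the absolute difference quotients with step $1/m$ in direction $i$. This version is jointly measurable and has the usual value wherever the derivative exists. Apply (1) to $z=Z$ and take expectations under the integral. □

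**Proof of Lemma 3.** Write $s=s_N$. The bounds of Lemma 1 hold on every ball. They allow us to differentiate twice under the integrals and expectations below, and they show that $h$ is twice continuously differentiable.

First use Lemma 1 with $g=\rho$, $t=-1/s$ and $u=E_{nN}/s$. It shows that, for $|\alpha|\le2$, the derivatives $\partial^\alpha$ of the $N$ terms averaged in $H_N$ satisfy the assumptions of Lemma 2 with $A=Cs^{-(k+3)}$. Lemma 2 and Jensen's inequality give

$$
\mathbb E\|H_N-\mathbb EH_N\|_B\le C\,N^{-1/(q+1)}\,s^{-(k+3)} .
$$

Next, substitute $e=sv+c^l(\theta,x)$ in the integral over the error. This gives

$$
\mathbb EH_N(\theta)-h(\theta)=\sum_{l=1}^L\gamma_l\iint\Big[f\big(sv+c^l(\theta,x)\big)-f\big(c^l(\theta,x)\big)\Big]\rho(v)\,dv\,G_l(dx).
$$

By Lemma 1 with $g=f$ and $t=1$, the norm $\|\cdot\|_B$ of the bracket is at most $C\min(1,s\|v\|)$. Adding the two bounds proves the inequality. Under [1′], its first term tends to zero, and so does the second by dominated convergence. □

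**Proof of Theorem 1.** By [9], $\mathcal M$ consists of finitely many strict local maximum points of the nonnegative function $h$. Hence we can choose $\eta_0$ with $h>1/\eta_0$ on $\mathcal M$. Fix $\eta\ge\eta_0$ and $\delta>0$, and use [8] to choose a ball $B\supset\Theta_\eta$.

We claim that there is $a>0$ such that every twice continuously differentiable function $H$ on $\mathbb R^q$ with $\|H-h\|_B<a$ satisfies

$$
\mathcal M^\eta(H)\subset\mathcal U_\delta(\mathcal M)\quad\text{and}\quad\mathcal M\subset\mathcal U_\delta(\mathcal M^\eta(H)). \tag{3}
$$

The theorem follows from the claim, because the measurable event $\{\|H_N-h\|_B<a\}$ has probability tending to one by Lemma 3 and Markov's inequality.

If the claim were false, there would be nonrandom functions $F_m$ with $\|F_m-h\|_B\to0$, each violating (3). We show that both inclusions hold for $F_m$ when $m$ is large.

1. Suppose that infinitely many $F_m$ have a local maximum point $\theta_m$ in the compact set $K:=\Theta_\eta\setminus\mathcal U_\delta(\mathcal M)$. Along a subsequence, $\theta_m\to\theta\in K$. We have $F_m'(\theta_m)=0$, and $F_m''(\theta_m)$ is negative semidefinite. By uniform convergence, $h'(\theta)=0$ and $h''(\theta)$ is negative semidefinite. Condition [10] excludes $\lambda_{\max}(h''(\theta))=0$, so $h''(\theta)$ is negative definite. Thus $\theta\in\mathcal M$, which contradicts $\theta\in K$.

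2. Let $\theta_0\in\mathcal M$. Choose a closed ball $D\subset\Theta_\eta$ with center $\theta_0$ and radius less than $\delta$ such that $h(\theta_0)>\max_{\partial D}h$. For large $m$, this strict inequality also holds for $F_m$. The maximum of $F_m$ over $D$ is then attained at an interior point, which belongs to $\mathcal M^\eta(F_m)$. Since $\mathcal M$ is finite, the second inclusion holds for all large $m$. □

We close with three supplements, none of which is used above.

*Smaller scale parameters.* For the variable $W$ in (2), the inequality of Hoeffding (1963) states that $P(|W|\ge\tau)\le2\exp(-N\tau^2/(2A^2))$ for all $\tau>0$. Integration improves (2) to $\mathbb E|W|^p\le CA^pN^{-p/2}$. The factor $N^{1/(q+1)}$ in Lemma 3 then becomes $N^{1/2}$. So [1′] can be replaced by $s_N\to0$ and $Ns_N^{2k+6}\to\infty$, a condition which does not depend on $q$. We do not claim that this exponent is optimal.

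*Fixed labels.* Lemma 2 does not require identical distributions. The theorem therefore also holds for nonrandom labels whose relative frequencies $\gamma_{lN}$ tend to $\gamma_l$. The bound in Lemma 3 only acquires the additional term $C\sum_l|\gamma_{lN}-\gamma_l|$.

*Strict maxima.* In part 2 of the last proof, $D$ can be taken so small that $h''$ is negative definite on it. Then $F_m$ is strictly concave on $D$ for large $m$. Hence the theorem also holds if only strict local maxima are counted.
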